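# Non-convergence of sparse mixture-of-experts training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that stochastic gradient training of a top-$K$ mixture of experts need not converge, even with linear experts, bounded noiseless data, weight decay and Robbins–Monro step sizes. This holds for any number of experts and for each of the usual softmax and sigmoid gates. For gates that are not renormalized after selection, such as the Switch gate, one distribution in the plane defeats every initialization whose router rows are not all equal. Almost surely the parameters do not converge, the gradient does not vanish, and a constant fraction of the inputs keeps being rerouted. For all the gates and almost every initialization, we also construct a finite training set on which the cost oscillates forever, with probability tending to one as the step sizes shrink. The proofs build on the analysis of moving cell boundaries that underlies the convergence of online $k$-means.

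## 1 Introduction

A sparse mixture of experts (Shazeer et al., 2017) is a standard way to enlarge a model while keeping its work per input small. A router gives each input one score for each of $N$ experts. Only the $K$ experts with the highest scores are evaluated, and their outputs are added with weights that depend on the scores. The router and the experts are trained together by backpropagation.

A training step therefore (i) draws an example, (ii) finds the routing cell that contains it, and (iii) takes a gradient step as though the cells were fixed. But the cells move with the router, and the output of the model jumps from one cell to the next. Shazeer et al. pointed out these discontinuities when they introduced the gate, and reported no trouble in practice. To our knowledge, the basic question has remained open:

> *If the examples come from a fixed distribution and the step sizes decay in the usual way, does gradient training of a top-$K$ mixture of experts converge?*

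**A motivating example.** Online $k$-means has the same three steps. The convergence proof of Dasgupta, Mahajan and So (2022) starts from the fact that freezing its cells loses nothing. A point on the boundary of two cells has the same cost in both, so the boundary terms in the gradient cancel. The frozen cost is then tangent to the true cost and bounds it from one side.

Now replace the centers by two experts, each just a vector in $\mathbb C$, and select between them with the Switch gate. Let $X$ be uniform on the unit disc and let $Y=e^{i|X|}X$. Rotating all parameters together leaves the cost unchanged. Yet whenever the experts fit their cells, backpropagation turns the router, and the turning force is exactly a boundary term that fails to cancel (Proposition 4.1). The expected update has no zero at which the two router rows differ.

**Obstacles to analysis.** A missing boundary term does not by itself prevent convergence. A biased update can still have attracting zeros, and on a finite training set backpropagation even returns the exact gradient almost everywhere. Nor is it enough to show that the update has no zeros. The iterates could converge to a tie between experts, crossing it so that the updates cancel on average. A counterexample has to exclude such limits, and with $N$ experts there are many ways to tie.

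### 1.1 Main contributions

We answer the question in the negative.

**Independent couplings.** In a gradient field, the effect of the router on the experts determines the effect of the experts on the router. Lemma 3.1 shows that the jump of the gate lets the data prescribe these two effects separately.

**Non-convergence of iterates.** For gates that are not renormalized after selection, Theorem 3.2 gives a distribution on which training fails almost surely from every initialization whose router rows are not all equal. The expected backpropagated gradient is bounded away from zero at all such parameters, a fact that does not depend on the optimizer. The proof applies the $k$-means argument to the sum of the selected scores. That quantity, unlike the cost, is continuous across cells.

**Non-convergence of cost.** Theorem 3.3 covers renormalized gates as well. On a finite scalar regression problem, the cost rises and falls by a fixed amount forever.

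Both theorems allow a load-balancing loss of any fixed strength. The jump is the only cause of failure: tapering the gate in an arbitrarily thin layer around ties restores the classical guarantee (Proposition 3.5).

**Theorem (informal).** *For every $N>K$, every standard top-$K$ gate and every positive weight decay, there is a bounded regression problem on which training has bounded iterates but, with probability arbitrarily close to one, neither the iterates nor the cost converge and the gradient stays away from zero.*

These are worst-case results. The general constructions use small inputs and large labels, and they say nothing about how common the failure is. We treat linear experts and deterministic routing, without routing noise, capacity limits or adaptive selection biases.

### 1.2 Related work

Classical guarantees for stochastic gradient descent need a smooth cost (Bertsekas and Tsitsiklis, 2000). Davis et al. (2020) and Bolte and Pauwels (2021) extend them to nonsmooth networks, but they require locally Lipschitz losses, which excludes top-$K$ gates.

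The discontinuity has received much attention in practice. Liu, Gao and Chen (2023) observe that ordinary backpropagation drops the part of the router gradient that comes from the selection, and they estimate it. Hazimeh et al. (2021) and Wang, Zhu and Chen (2025) design continuous sparse gates. Dai et al. (2022) find empirically that inputs keep changing experts late in training. Our results show that such fluctuation can last forever, at a fixed amplitude, as the step sizes go to zero.

Positive results on training with sparse routing assume structured data (Chen et al., 2022; Chowdhury et al., 2023). More recently, Xu, Deng and Zeng (2026) study collapse and recovery under softmax routing, and Rastegar (2026) relates soft to hard routing through the layer near ties. He et al. (2026) and Ghosh, Nguyen and Rinaldo (2026) prove statistical oracle inequalities for top-$K$ models. We know of no earlier proof that top-$K$ training can fail to converge.

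Three ingredients come from elsewhere. The frozen-cell surrogate and the cancellation of boundary terms are taken from Dasgupta, Mahajan and So (2022). That a cell-based update need not be a gradient is known for self-organizing maps (Erwin, Obermayer and Schulten, 1992; Heskes, 1999). The planar recursion in Section 6 is a relaxation oscillator, of the piecewise linear kind used by McKean (1970).

## 2 Preliminaries

Fix integers $N>K\ge1$. Norms and inner products are Euclidean or Frobenius. We use the following notation:

- $S(s)$ is the set of indices of the $K$ largest entries of $s\in\mathbb R^N$, with ties resolved in favor of smaller indices.
- $1_S\in\mathbb R^N$ is the indicator of $S$, and $D_S=\operatorname{diag}(1_S)$.
- $\Pi=I-\mathbf 1\mathbf 1^\top/N$ is the centering matrix.
- A router is a matrix $W\in\mathbb R^{N\times d}$ with rows $w_i$. It is *flat* if all its rows are equal, that is, if $\Pi W=0$.

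### 2.1 A family of top-$K$ gates

A gate consists of a map $G^S:\mathbb R^N\to\mathbb R^N$ for each $K$-set $S$, whose coordinates outside $S$ are zero. The scores $s$ produce the weights $G(s)=G^{S(s)}(s)$.

**Assumption 1.** Each $G^S$ is $C^2$ and is bounded together with its first two derivatives. There are $c_0,c_1>0$ such that, for all $S$,
$$G^S(0)=c_01_S,\qquad DG^S(0)=c_1B_S,$$
where the matrices $B_S$ are of one of the following types.

| Type | $B_S$ | Examples of $G_i^S(s)$ for $i\in S$ |
|---|---|---|
| I | $D_S$ | $\psi(s_i)$ |
| II | $D_S\Pi$ | $e^{s_i}/\sum_{j\le N}e^{s_j}$ |
| III, with $K\ge2$ | $D_S-1_S1_S^\top/K$ | $e^{s_i}/\sum_{j\in S}e^{s_j}$ and $\psi(s_i)/\sum_{j\in S}\psi(s_j)$ |

Here $\psi(s)=1/(1+e^{-s})$. Type II includes the Switch gate (Fedus, Zoph and Shazeer, 2022). Type III includes the weights used by Mixtral (Jiang et al., 2024) and DeepSeek-V3 (DeepSeek-AI, 2024). A renormalized gate with $K=1$ passes no gradient to the router, so we omit it.

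### 2.2 The training algorithm

The parameters are $\theta=(W,E)$, with experts $E_1,\dots,E_N\in\mathbb R^{d'\times d}$. For weight decay $\lambda>0$ and a bounded random example $(X,Y)$, the prediction and the cost are
$$\hat y(x)=\sum_iG_i(Wx)E_ix,\qquad f(\theta)=\tfrac12\,\mathbb E\|Y-\hat y(X)\|^2+\tfrac\lambda2\|\theta\|^2 .$$
Backpropagation holds $S=S(Wx)$ fixed and returns $g=(g_W,g_E)$, where
$$
\begin{aligned}
g_{E_i}&=\lambda E_i-G^S_i(Wx)\,(y-\hat y)\,x^\top,\\
g_W&=\lambda W-DG^S(Wx)^\top\big(\langle y-\hat y,E_jx\rangle\big)_{j\le N}\;x^\top .
\end{aligned}\tag{1}
$$
Let $h(\theta)=\mathbb E\,g(\theta;X,Y)$. The cells do not depend on the experts, so $h_E=\nabla_Ef$ everywhere. On a finite training set, $h=\nabla f$ whenever no input lies on a cell boundary.

> **Algorithm: top-$K$ training.** Start from $\theta^{(0)}$. For $n=0,1,2,\dots$:
> 1. Draw a fresh example $(X,Y)$ and compute $g=g(\theta^{(n)};X,Y)$.
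> 2. Set $E^{(n+1)}=E^{(n)}-\gamma_n\,g_E$.
> 3. Set $W^{(n+1)}=W^{(n)}-\gamma_n\,(g_W+a^{(n)}X^\top)$.

The vector $a^{(n)}\in\mathbb R^N$ is the gradient of an optional auxiliary loss with respect to the scores. The load-balancing loss of Fedus, Zoph and Shazeer (2022) contributes a bounded term of this form.

**Assumption 2.** The step sizes are deterministic, with $0<\lambda\gamma_n<1$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The vector $a^{(n)}$ may depend on the past and on the current example, and $\|a^{(n)}\|\le A$.

Both assumptions are in force from now on. We write $\alpha_n=\lambda\gamma_n$. The data we construct may depend on $N$, $K$, the gate, $\lambda$ and $A$, but not on the step sizes or the auxiliary vectors.

## 3 Main results

We first describe a family of dynamics that training can imitate. The two counterexamples are members of this family.

### 3.1 Independent couplings

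A *design* consists of a random unit vector $\xi\in\mathbb R^d$, an independent nonconstant radius $t\in[1,2]$, and bounded functions $p(\xi),q(\xi)\in\mathbb R^{d'}$. For a router $W$ and matrices $Z_i\in\mathbb R^{d'\times d}$, put
$$\chi(\xi)=1_{S(W\xi)},\qquad z_i(\xi)=q(\xi)^\top Z_i\,\xi,$$
$$U_i(W)=\mathbb E\big[\chi_i(\xi)\,p(\xi)\,\xi^\top\big],\qquad F(W,Z)=\mathbb E\big[B_{S(W\xi)}^\top\, z(\xi)\,\xi^\top\big].\tag{2}$$
Write $\vartheta=(W,Z)$ and $T(\vartheta)=(F(W,Z),U(W))$. In the dynamics $\dot\vartheta=T(\vartheta)-\vartheta$, the function $p$ sets how the cells drive the experts, and $q$ sets how the experts drive the router.

To turn a design into data, let $\ell_1(t)=(t-\mathbb Et)/\operatorname{Var}t$ and $\ell_0(t)=1-\ell_1(t)\,\mathbb Et$. Then
$$\mathbb E\ell_0=\mathbb E[t\ell_1]=1,\qquad \mathbb E\ell_1=\mathbb E[t\ell_0]=0.\tag{3}$$
For $0<\varepsilon\le1$, define
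$$X=\varepsilon^2t\,\xi,\qquad Y=\frac{\lambda}{\varepsilon^3t}\,Y_0,\qquad Y_0=\frac{\ell_0(t)}{c_0}\,p(\xi)+\frac{\ell_1(t)}{c_1}\,q(\xi).\tag{4}$$
We follow training in the coordinates $Z=\varepsilon E$, and set $\tilde h=\lambda^{-1}(h_W,\varepsilon h_E)$. Note that $\|h\|\ge\lambda\|\tilde h\|$.

**Lemma 3.1 (Reduction).** *Fix a design and $\delta\in(0,1]$. There is a compact set $\mathcal B$ of values of $\vartheta$, which may be taken to contain any given bounded set, such that the following hold for all sufficiently small $\varepsilon$.*

1. *Every run enters $\mathcal B$ within a deterministic time, and no run leaves it.*
2. *Whenever $\vartheta^{(n)}\in\mathcal B$,*
$$\vartheta^{(n+1)}=\vartheta^{(n)}+\alpha_n\big(T(\vartheta^{(n)})-\vartheta^{(n)}+e_n+\zeta_n\big),\tag{5}$$
*where $\|e_n\|\le\delta$ and the $\zeta_n$ are uniformly bounded martingale differences.*
3. *On $\mathcal B$ we have $\|\tilde h-(\vartheta-T(\vartheta))\|\le\delta$. Outside $\mathcal B$ we have $\|\tilde h\|\ge1$.*
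4. *On $\mathcal B$, the quantity $\varepsilon^2\lambda^{-1}\big(f-\tfrac12\mathbb E\|Y\|^2\big)$ is within $\delta$ of $\tfrac12\|Z-U(W)\|^2-\tfrac12\|U(W)\|^2$.*

*Proof sketch.* Inputs on one ray go to the same experts, and their scores are close to zero. The expert update then sees one radial moment of the labels, and the router update sees the next one. By (3), these two moments can be chosen independently. Section 4.2 gives the proof.

### 3.2 Non-convergence of iterates

**Theorem 3.2.** *Let the gate be of type I or II. There are $c>0$ and a distribution, with $X$ uniform on an annulus in $\mathbb R^2$ and $Y$ a smooth vector-valued function of $X$, such that:*

*(a) $\|h(\theta)\|\ge c$ for every $\theta$ whose router is not flat.*

*From every initialization whose router is not flat, the following also hold almost surely.*

*(b) The true gradient does not vanish, even on average:*
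$$\liminf_{n\to\infty}\frac{\sum_{k<n}\gamma_k\|\nabla_Ef(\theta^{(k)})\|}{\sum_{k<n}\gamma_k}\ge c.$$

*(c) The routing never settles:*
$$\limsup_{k,n\to\infty}\ \Pr\nolimits_X\big(S(W^{(k)}X)\ne S(W^{(n)}X)\big)\ge c.$$

*(d) The iterates $\theta^{(n)}$ are bounded and do not converge.*

*Proof sketch.* Let $u_i=\mathbb E[\chi_i\xi]$ be the first moment of the region served by expert $i$, and let $J$ be the quarter turn. The sum of the selected scores is continuous across cells. Its boundary terms cancel, which gives $\sum_i\langle w_i,Ju_i\rangle=0$ for every router.

We choose the design so that each expert remembers its recent region and pushes its router row sideways. At a rest point, this push would make the same sum strictly positive. A similar argument shows that a limit at a tie must have every $u_i$ close to zero on average. To exclude that case we add an outward push, and track it with the tangent bound obtained by freezing the cells. Section 5 gives the proof.

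### 3.3 Non-convergence of cost

**Theorem 3.3.** *Let the gate be of any of the three types, let $d\ge N$ and $d'=1$, and let $\theta^\circ$ be any parameter whose router has rank $N$. There are a finite training set, a neighborhood of $\theta^\circ$ and constants $c,C>0$ with the following property. From every initialization in the neighborhood, with probability at least $1-C\sum_n\gamma_n^2$,*
$$\limsup_nf(\theta^{(n)})-\liminf_nf(\theta^{(n)})\ge1,\qquad \inf_n\|h(\theta^{(n)})\|\ge c,$$
*and the iterates are bounded and do not converge.*

The probability bound is informative when the step sizes are small, and it tends to one as they are scaled down.

*Proof sketch.* Most examples are *anchors*. Their routing never changes, and they make the router follow the experts. One further direction, the *probe*, sits near a tie between two experts. Its immediate effect on the router favors whichever of the two serves it. Its delayed effect, through that expert, is stronger and has the opposite sign. The probe therefore changes sides forever, and the cost rises after each change. Section 6 gives the proof.

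**Remark 3.4 (Renormalized gates).** Theorem 3.2 is false as stated for the type III examples. Take $N=2K$ and $A=0$. Initialize experts $1,\dots,K$ identically, router rows included, and do the same for the other $K$. The router then only decays, the cells stay fixed, and each group solves a ridge regression problem. We leave open whether a single distribution defeats almost every initialization for these gates.

### 3.4 Convergence without the jump

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[\tau,\infty)$. Define the tapered gate
$$G_\tau(s)=\sum_{|S|=K}G^S(s)\prod_{i\in S,\ j\notin S}\varphi(s_i-s_j).$$
Only the term $S=S(s)$ can be nonzero, so at most $K$ experts are evaluated. Also $G_\tau=G$ unless the $K$th and $(K+1)$st scores are within $\tau$. The next statement follows from classical theory, and we include it for contrast.

**Proposition 3.5.** *Let $\tau>0$ and $A=0$, and train with $G_\tau$ in place of $G$. For every bounded distribution and every initialization, the tapered cost converges and its gradient tends to zero, almost surely.*

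## 4 Analysis of the backpropagated gradient

### 4.1 The boundary term in the motivating example

In this subsection only, the experts are vectors $E_1,E_2\in\mathbb C$, the prediction is $\hat y=\sum_iG_i(Wx)E_i$, and $\lambda=0$ is allowed.

**Proposition 4.1.** *Take $N=2$, $K=1$ and the Switch gate. Let $X$ be uniform on the unit disc and $Y=e^{i|X|}X$. For every $\lambda\ge0$, we have $h(\theta)\neq0$ whenever $w_1\ne w_2$.*

*Proof.* Suppose $h(\theta)=0$. After a common rotation, $w_1-w_2=\rho>0$. Write $X=te^{i\phi}$. Expert 1 serves $|\phi|<\pi/2$, with weight $\psi(\rho t\cos\phi)$. The function
$$I(s)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\psi(s\cos\phi)\cos\phi\,d\phi$$
is strictly increasing. The equation $h_E=0$ says that $E_2=-E_1$ and that $E_1$ is a positive multiple of $\mathbb E[te^{it}I(\rho t)]$.

By the symmetry $X\mapsto-X$, the equation $h_{w_1}=h_{w_2}$ says that
$$R=\mathbb E\big[\mathbf 1\{|\phi|<\pi/2\}\,\psi'(\rho t\cos\phi)\,\langle Y-\hat y,E_1\rangle\,X\big]$$
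equals the real number $\lambda\rho/4$. Only the part of $\langle Y-\hat y,E_1\rangle$ that is odd in $\phi$ contributes to $\operatorname{Im}R$. That part is $-\sin\phi\,\operatorname{Im}(\overline{E_1}\,te^{it})$. Integration by parts gives
$$\frac s{2\pi}\int_{-\pi/2}^{\pi/2}\psi'(s\cos\phi)\sin^2\phi\,d\phi=I(s)-\frac{\psi(0)}\pi ,$$
where the last term comes from the boundary of the cell. The term $I$ contributes a multiple of $\operatorname{Im}|E_1|^2=0$. Hence
$$\operatorname{Im}R=\frac{\psi(0)}{\pi\rho}\operatorname{Im}\big(\overline{E_1}\,\mathbb E[te^{it}]\big).$$
With $t'$ an independent copy of $t$, this is a positive multiple of
$$-\mathbb E\big[tt'\,(I(\rho t)-I(\rho t'))\sin(t-t')\big]<0.$$
This contradicts the fact that $R$ is real. ∎

### 4.2 Proof of Lemma 3.1

For the data (4), the scores are $s=\varepsilon^2tW\xi$. The selected set $S=S(W\xi)$ depends on neither $t$ nor $\varepsilon$. Define the rescaled residual
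$$r=\frac{\varepsilon^3t}\lambda\,(Y-\hat y)=Y_0-\frac{\varepsilon^4t^2}{\lambda}\sum_jG_j^S(s)Z_j\xi .$$
Substituting in (1), a training step is
$$\vartheta\ \mapsto\ \vartheta+\alpha_n\big(\Phi^\varepsilon-\vartheta-(\lambda^{-1}a^{(n)}X^\top,0)\big),$$
where
$$\Phi^\varepsilon_W=t\,DG^S(s)^\top\big(\langle r,Z_j\xi\rangle\big)_j\,\xi^\top,\qquad \Phi^\varepsilon_{Z_i}=G_i^S(s)\,r\,\xi^\top .$$
The same substitution gives $\tilde h=\vartheta-\mathbb E\Phi^\varepsilon$.

*The set $\mathcal B$.* Let $\Gamma$ bound $\|G^S\|$, $\|DG^S\|$ and $\|Y_0\|$. If $8\varepsilon^4\Gamma^2\le\lambda$, then $\|\Phi_Z^\varepsilon\|\le\Gamma^2+\frac12\|Z\|$. For any $R_Z\ge2\Gamma^2+2$, it follows that
$$\|\Phi_Z^\varepsilon\|\le\max\{\|Z\|,R_Z\}-1.$$
So $\|Z\|$ drops by at least $\alpha_n$ while it exceeds $R_Z$, and the ball of radius $R_Z$ is invariant.

On that ball, $\|\Phi^\varepsilon_W\|+\lambda^{-1}A\|X\|$ is bounded independently of $W$ and $\varepsilon$. Let $R_W$ exceed this bound by at least one, and repeat the argument for $W$. The set $\mathcal B=\{\|W\|\le R_W,\ \|Z\|\le R_Z\}$ satisfies item 1 and the second half of item 3.

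*The limit.* By Assumption 1, $\Phi^\varepsilon=\Phi^0+O(\varepsilon^2)$, uniformly over $\mathcal B$ and over examples, where
$$\Phi^0_W=c_1t\,B_S^\top\big(\langle Y_0,Z_j\xi\rangle\big)_j\,\xi^\top,\qquad\Phi^0_{Z_i}=c_0\,\chi_i\,Y_0\,\xi^\top.$$
The auxiliary term is also $O(\varepsilon^2)$. By (3), we have $\mathbb E[c_0Y_0\mid\xi]=p(\xi)$ and $\mathbb E[c_1tY_0\mid\xi]=q(\xi)$, so $\mathbb E\Phi^0=T(\vartheta)$. This proves the first half of item 3. It also proves item 2, with $\zeta_n=\Phi^0-T(\vartheta^{(n)})$.

Finally, on $\mathcal B$ we have $\hat y=O(\varepsilon)$ and
$$\varepsilon^2\lambda^{-1}\,\mathbb E\langle Y,\hat y\rangle=\sum_j\mathbb E\big[G^S_j(s)\langle Y_0,Z_j\xi\rangle\big]=\langle Z,U(W)\rangle+O(\varepsilon^2).$$
The quantity in item 4 is therefore $\frac12\|Z\|^2-\langle Z,U(W)\rangle+O(\varepsilon^2)$, as claimed. ∎

### 4.3 Proof of Proposition 3.5

The expert update is affine in $E$. For all large $n$, its linear part has norm at most $1-\alpha_n$, and its constant part is $O(\alpha_n)$. So the experts stay in a deterministic ball. The router update is then $(1-\alpha_n)W+O(\alpha_n)$, so the router does too.

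The gate $G_\tau$ is $C^2$. Hence backpropagation gives an unbiased gradient of a $C^2$ cost, with bounded noise along the run. Cutting the cost off outside a larger ball makes its gradient globally Lipschitz.

Now apply Proposition 3 of Bertsekas and Tsitsiklis (2000). It states in particular that, for a cost bounded below with Lipschitz gradient, unbiased gradients of bounded variance, and step sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, the cost converges and its gradient tends to zero almost surely. ∎

### 4.4 An averaging lemma

Both counterexamples use the following standard estimate. Put $\rho_n=\prod_{k<n}(1-\alpha_k)$, and note that $\rho_n\to0$.

**Lemma 4.2.** *Suppose $y_{k+1}=(1-\alpha_k)y_k+\alpha_k(e_k+\zeta_k)$ and $\|e_k\|\le\delta_1$ for $k<n$. Suppose also that $M_k=\sum_{j<k}\alpha_j\zeta_j$ has norm at most $\delta_2$ for $k\le n$. Then $\|y_n\|\le\rho_n\|y_0\|+\delta_1+2\delta_2$.*

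*Proof.* We have $y_{k+1}-M_{k+1}=(1-\alpha_k)(y_k-M_k)+\alpha_k(e_k-M_k)$. By induction, $\|y_n-M_n\|\le\rho_n\|y_0\|+\delta_1+\delta_2$. ∎

## 5 Analysis of the planar counterexample

In this section $\xi=\xi_\phi=(\cos\phi,\sin\phi)$ is uniform on the circle, and $J$ is the rotation by $\pi/2$. If $y\in\mathbb R^{N\times2}$ has rows $y_i$, then $Jy$ has rows $Jy_i$. Constants in $O(\cdot)$ depend only on $N$.

### 5.1 Geometry of the cells

Let $u(W)$ have rows $u_i=\mathbb E[\chi_i\xi]$. They sum to zero, because $\sum_i\chi_i=K$. For functions $\mu_1,\dots,\mu_N$ from the circle to $[0,1]$, define
$$Q(\mu,y)=\sum_i\mathbb E\big[\mu_i(\xi)\,\langle Jy_i,\xi\rangle^2\big].$$
This is linear in $\mu$. It is $O(1)$-Lipschitz in $y$ when the rows of $y$ have norm at most one.

**Lemma 5.1.** *For all routers $W$ and $W'$:*

1. *$\langle W',u(W)\rangle\le\langle W',u(W')\rangle$.*
2. *$\langle W,Ju(W)\rangle=0$.*
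3. *If $W$ is not flat, then $\sum_i\|u_i\|\ge1/\pi$.*
4. *If $v_i=\mathbb E[\mu_i\xi]$ for all $i$, then $Q(\mu,v)\ge\frac18\max_i\|v_i\|^5$.*

*In particular, $Q(\chi,u)\ge\kappa:=(\pi N)^{-5}/8$ whenever $W$ is not flat.*

Items 1 and 2 are the counterparts of the tangent bound and the boundary cancellation for $k$-means.

*Proof.* Let $H_W(\phi)=\max_{|S|=K}\sum_{i\in S}\langle w_i,\xi_\phi\rangle$, so that $\mathbb EH_W=\langle W,u(W)\rangle$. Item 1 holds because the set selected by $W$ is a candidate in the maximum defining $H_{W'}$.

The function $H_W$ is Lipschitz and periodic. Wherever it is differentiable, it is tangent to the sum for the selected set. Thus $H_W'=\sum_i\chi_i\langle w_i,J\xi\rangle$ almost everywhere. Integrating over a period gives item 2.

For item 3, let $D=\max_{i,j}\|w_i-w_j\|>0$. The value $H_W(\phi)+H_W(\phi+\pi)$ is the sum of the $K$ largest scores at $\xi_\phi$ minus the sum of the $K$ smallest. Since $K<N$, this is at least the largest score minus the smallest. Using $\mathbb E|\cos\phi|=2/\pi$, we get $\mathbb EH_W\ge D/\pi$. On the other hand,
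$$\mathbb EH_W=\sum_i\langle w_i-w_1,u_i\rangle\le D\sum_i\|u_i\|.$$

For item 4, fix $i$ with $b=\|v_i\|>0$. Then $\mathbb E\mu_i\ge b$. The event $|\langle Jv_i,\xi\rangle|<b^2/2$ has probability $\frac2\pi\arcsin(b/2)\le b/2$. So $\mu_i$ has mass at least $b/2$ where $\langle Jv_i,\xi\rangle^2\ge b^4/4$. ∎

### 5.2 The design

Fix a small $\eta\in(0,1)$, depending only on $N$. The functions $k(\phi)\cos\phi$, with $k$ a real trigonometric polynomial, are dense in $L^2$ of the circle. Indeed, a function orthogonal to all of them vanishes almost everywhere after multiplication by $\cos\phi$. So we can choose $k$, of some degree $L$, with
$$\mathbb E\,\big|k(\phi)\cos\phi-1-\sin\phi\big|\le\eta.\tag{6}$$

Let $p(\xi_\phi)=(1,\cos\phi,\sin\phi,\dots,\cos L\phi,\sin L\phi)$. The addition formulas give a smooth $q$ with $\langle q(\xi_\phi),p(\xi_{\phi'})\rangle=k(\phi-\phi')$. Let $t$ have density $2t/3$ on $[1,2]$. Then $X$ in (4) is uniform on an annulus, and $Y$ is a smooth function of $X$.

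Choose $\varepsilon$ by Lemma 3.1, with $\delta=\eta/(1+\sup\|q\|)$.

**Lemma 5.2.** *Let each $\mu_i$ take values in $[0,1]$, and put $P_i=\mathbb E\mu_i$ and $v_i=\mathbb E[\mu_i\xi]$. Suppose that $\|Z_i-\mathbb E[\mu_i\,p\,\xi^\top]\|\le4\delta$ for all $i$. Then, uniformly in $\xi$,*
$$z_i(\xi)=P_i+\langle Jv_i,\xi\rangle+O(\eta).\tag{7}$$
*For every router $W$ we have $F(W,Z)=O(1)$. If the rows of $y$ have norm at most one and sum to zero, then*
$$\langle F(W,Z),y\rangle=\sum_i\Big(P_i\langle u_i,y_i\rangle+\mathbb E\big[\chi_i\,\langle Jv_i,\xi\rangle\langle y_i,\xi\rangle\big]\Big)+O(\eta).\tag{8}$$

*Proof.* Up to an error of $4\eta$, the value $z_i(\xi_\phi)$ is the average over $\phi'$ of $\mu_i(\xi_{\phi'})\,k(\phi-\phi')\cos(\phi-\phi')$. Since $\sin(\phi-\phi')=\langle J\xi_{\phi'},\xi_\phi\rangle$, estimate (6) gives (7). The bound on $F$ follows.

For type I, row $i$ of $F$ is $\mathbb E[\chi_iz_i\xi]$, which gives (8). For type II this matrix is multiplied by $\Pi$. That does not change its inner product with $y$. ∎

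### 5.3 Proof of Theorem 3.2

**No approximate rest points.** Let $W$ be non-flat, and suppose $\|\tilde h\|<\delta$. By Lemma 3.1, both $\|W-F\|$ and $\|Z-U(W)\|$ are at most $2\delta$. Apply (8) with $\mu=\chi$ and $y=Ju$. Since $\langle u_i,Ju_i\rangle=0$, Lemma 5.1 gives
$$0=\langle W,Ju\rangle=Q(\chi,u)+O(\eta)\ge\kappa-O(\eta).$$
This is impossible for small $\eta$, which proves (a).

**The run.** Fix a non-flat initial router. Each update has the form
$$W^{(n+1)}=(1-\alpha_n)W^{(n)}+(\text{a vector})\,\xi^\top .$$
If the result is flat, every row of $\Pi W^{(n)}$ is parallel to the fresh direction $\xi$. This has probability zero when $\Pi W^{(n)}\ne0$. So almost surely no $W^{(n)}$ is flat.

Let $\chi^{(n)}$ and $u^{(n)}$ be the values of $\chi$ and $u$ at $W^{(n)}$. Define the moving average of the routing by
$$\mu^{(0)}=\chi^{(0)},\qquad\mu^{(n+1)}=\mu^{(n)}+\alpha_n\big(\chi^{(n)}-\mu^{(n)}\big).\tag{9}$$
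Let $P^{(n)}$ and $v^{(n)}$ be its moments, as in Lemma 5.2. The rows of $v^{(n)}$ sum to zero.

The run is bounded, and (5) holds from some deterministic time on. Starting from that time, the three series
$$\sum\alpha_n\zeta_n,\qquad\sum\alpha_n\langle\zeta_{n,W},Jv^{(n)}\rangle,\qquad\sum\alpha_n\langle\zeta_{n,W},u^{(n)}\rangle$$
are martingales bounded in $L^2$. Fix an outcome on which they converge and no router is flat. The rest of the proof is deterministic.

Apply Lemma 4.2, from a late starting time, to the differences $Z_i^{(n)}-\mathbb E[\mu_i^{(n)}p\,\xi^\top]$. They eventually have norm at most $4\delta$. So Lemma 5.2 applies at all late times. A second application of Lemma 4.2 shows that eventually $W^{(n)}=O(1)$.

For a sequence $x^{(k)}$, write
$$\overline x=\sum_{k<n}\alpha_kx^{(k)}\Big/\sum_{k<n}\alpha_k .$$
All estimates on such averages are for sufficiently large $n$. Any finite number of terms has a vanishing effect on them. So does any series with bounded partial sums.

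**Two averaged relations.** Let $\Psi=\langle W,Jv\rangle$, which is bounded along the run. By (5) and (9), its increment at time $n$ is
$$\alpha_n\Big(\langle F-W,Jv\rangle+\langle W,J(u-v)\rangle+O(\eta)\Big)$$
plus the $n$th term of a convergent series. That series collects the martingale terms and the terms of order $\alpha_n^2$.

Use (8) with $y=Jv$, together with $\langle W,Ju\rangle=0$ and $\langle v_i,Jv_i\rangle=0$. The bracket becomes
$$Q(\chi,v)-\langle\Lambda,u-v\rangle+O(\eta),\qquad\text{where }\Lambda_i=2Jw_i-P_iJv_i .$$
At late times $\Lambda=O(1)$. Summing the increments gives
$$\overline{Q(\chi,v)}=\overline{\langle\Lambda,u-v\rangle}+O(\eta).\tag{10}$$

Next, by item 1 of Lemma 5.1, the increment of the bounded sequence $\langle W^{(n)},u^{(n)}\rangle$ is at least $\langle W^{(n+1)}-W^{(n)},u^{(n)}\rangle$. Summing gives $\overline{\langle F-W,u\rangle}\le O(\eta)$. By (8) with $y=u$,
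$$\sum_i\overline{P_i\|u_i\|^2}\ \le\ \overline{\langle W,u\rangle}+\sum_i\overline{\|v_i\|}+O(\eta).\tag{11}$$

**The gradient and the routing.** Since no router is flat, $Q(\chi,v)\ge\kappa-O(\|u-v\|)$ at all times. For small $\eta$, relation (10) therefore gives
$$\overline{\|u-v\|}\ge\kappa',\tag{12}$$
with $\kappa'>0$ depending only on $N$.

The first coordinate of $p$ is $1$. So the first row of $U_i(W)$ is $u_i$, and at late times the first row of $Z_i$ is $v_i+O(\eta)$. By item 3 of Lemma 3.1,
$$\|\nabla_Ef\|\ge\lambda\big(\|u-v\|-O(\eta)\big).$$
With (12), this proves (b).

The function $\mu^{(n)}$ is a convex combination of earlier routings. The total weight of the times before any fixed $n_0$ tends to zero. Hence
$$\limsup_n\|u^{(n)}-v^{(n)}\|\le2K\sup_{k,n\ge n_0}\Pr\nolimits_X\big(S(W^{(k)}X)\neq S(W^{(n)}X)\big).$$
With (12), this proves (c).

**The iterates.** Suppose that $\theta^{(n)}$ converges, with $W^{(n)}\to W^*$. We make no assumption about ties in $W^*$.

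The functions $z_i$ converge uniformly. Let $(P^*,v^*)$ be a limit point of $(P^{(n)},v^{(n)})$. Integrating (7) against $1$ and against $\xi$ shows that, at all late times,
$$P=P^*+O(\eta),\qquad v=v^*+O(\eta).$$
It follows that $\Lambda$ is eventually within $O(\eta)$ of a constant. Summing (9) gives $\overline{u-v}\to0$ and $\overline{\mathbb E\chi_i-P_i}\to0$. In particular, $\overline u=v^*+O(\eta)$.

The right side of (10) is thus $O(\eta)$. Its left side is $Q(\overline\chi,\overline u)+O(\eta)$. The rows of $\overline u$ are the first moments of $\overline\chi$, so item 4 of Lemma 5.1 yields
$$\|\overline u\|+\|v^*\|=O(\eta^{1/5}).$$
Since $\overline{\langle W,u\rangle}=\langle W^*,\overline u\rangle+O(\eta)$, the right side of (11) is $O(\eta^{1/5})$.

By item 3 of Lemma 5.1, some $i$ has $\overline{\|u_i\|}\ge1/(\pi N)$. Also $\mathbb E\chi_i\ge\|u_i\|$, so $P_i^*\ge\overline{\|u_i\|}-O(\eta)$. By Jensen's inequality, the left side of (11) is at least $(\pi N)^{-3}-O(\eta)$. This is a contradiction for small $\eta$, and (d) follows. ∎

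## 6 Analysis of the finite counterexample

Let $W^\circ$ be the router of $\theta^\circ$. Since $d'=1$, we regard $Z$ as an $N\times d$ matrix. Write $\mathbf e_i$ for the standard basis of $\mathbb R^N$, and set
$$b=\mathbf e_1-\mathbf e_2,\qquad R=\{3,\dots,K+1\},\qquad S_+=R\cup\{1\},\qquad S_-=R\cup\{2\}.$$

### 6.1 The design

**Anchors.** Say that $W$ routes $\xi$ *strictly* to $S$ if every score in $S$ exceeds every score outside $S$. Since $W^\circ$ is onto, the vectors it routes strictly to a given $K$-set $S$ form a nonempty open cone.

A quadratic form that vanishes on an open cone is zero. So the cone contains a finite set $\Xi_S$ of unit vectors for which the matrices $\xi\xi^\top$ span all symmetric matrices. These vectors also span $\mathbb R^d$. The anchors are the elements of all the sets $\Xi_S$.

**The probe.** Choose a unit vector $\xi_*$ such that $W^\circ\xi_*$ is a positive multiple of $2\cdot1_R+\mathbf e_1+\mathbf e_2$. Choose a nearby unit vector $\xi_0$, not an anchor, with $\Delta=b^\top W^\circ\xi_0>0$. Define
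$$W^*=W^\circ-\tfrac\Delta2\,b\,\xi_0^\top,\qquad s^*=W^*\xi_0 .$$
Then $b^\top s^*=0$.

Let $\mathcal C$ be the set of routers $W$ with two properties:

- For every $S$, each anchor in $\Xi_S$ is routed strictly to $S$.
- The scores $W\xi_0$ on $R$ exceed those on $\{1,2\}$, which exceed all the remaining scores.

This is an open convex cone, and membership depends only on $\Pi W$. We take $\xi_0$ so close to $\xi_*$ that $W^\circ,W^*\in\mathcal C$ and $s_1^*>0$. A router in $\mathcal C$ sends the probe $\xi_0$ to $S_\sigma$, where $\sigma=+1$ if $b^\top W\xi_0\ge0$ and $\sigma=-1$ otherwise.

**Two facts about the gate.** First, there is $\omega\ne0$ such that
$$\langle B_{S_\sigma}b,\,s^*\rangle=\sigma\omega\qquad\text{for }\sigma=\pm1.\tag{13}$$
For types I and II, we have $B_{S_+}b=\mathbf e_1$ and $B_{S_-}b=-\mathbf e_2$, so $\omega=s_1^*>0$. For type III, these vectors are $\mathbf e_1-1_{S_+}/K$ and $-(\mathbf e_2-1_{S_-}/K)$. Then $\omega=s_1^*-K^{-1}\sum_{j\in S_+}s_j^*$, which is negative because $R$ is nonempty.

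Second, there is $\kappa_B>0$ such that
$$\Pi\sum_SB_S^\top=\kappa_B\,\Pi.\tag{14}$$
Indeed, the sum commutes with all permutation matrices, so it equals $\kappa_BI$ plus a multiple of $\mathbf 1\mathbf 1^\top$. In $2\kappa_B=\sum_Sb^\top B_Sb$, every term is nonnegative and the term for $S_+$ is positive.

**Labels.** Let $\xi$ be uniform on the anchors and the probe, and let $t$ be uniform on $\{1,2\}$. Then (4) is the uniform distribution on a finite training set. Write $\hat p$ and $\hat q$ for $p$ and $q$ divided by the number of directions, so that the expectations in (2) become sums.

For a small $\tau>0$, set
$$\hat p(\xi_0)=-\tau,\qquad\hat q(\xi_0)=\frac{\tau}{2\omega}.$$
Choose the values on the anchors so that
$$\sum_{\xi\in\Xi_S}\hat q(\xi)\,\xi\xi^\top=\frac I{\kappa_B}\ \ \text{for every }S,\qquad \sum_S\sum_{\xi\in\Xi_S}\hat p(\xi)\,1_S\,\xi^\top=W^*+\frac\tau2\big(1_{S_+}+1_{S_-}\big)\xi_0^\top .$$
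The second equation is solvable because the vectors $1_S$ span $\mathbb R^N$ when $1\le K<N$. For every $W\in\mathcal C$, equations (2) and (14) now give
$$U(W)=W^*-\frac\tau2\,\sigma\,b\,\xi_0^\top,\qquad \Pi F(W,Z)=\Pi Z+\frac\tau{2\omega}\,\Pi B_{S_\sigma}^\top Z\,\xi_0\xi_0^\top.\tag{15}$$

### 6.2 Proof of Theorem 3.3

Constants in $O(\cdot)$ may now depend on $W^\circ$, the gate, the anchors and the probe. They do not depend on $\tau$, $\varepsilon$, $n$ or the step sizes. We choose $\tau$ small first, and then $\varepsilon$.

Apply Lemma 3.1 with $\delta=\tau^3$ and with $\mathcal B$ containing the unit ball around $(W^\circ,0)$. Consider the initializations with
$$\|W^{(0)}-W^\circ\|<\delta,\qquad\varepsilon\|E^{(0)}\|<\delta .$$
For small $\varepsilon$ they form a neighborhood of $\theta^\circ$. By Doob's inequality,
$$\sup_n\Big\|\sum_{k<n}\alpha_k\zeta_k\Big\|\le\delta\tag{16}$$
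with probability at least $1-C\sum\gamma_n^2$, where $C$ depends on the training set. We work on this event. We may also assume $\alpha_n\le0.01$ for all $n$, since otherwise the theorem is vacuous once $C\ge10^4\lambda^2$.

**Reduction to two variables.** Let $\sigma_n$ be the sign $\sigma$ of the actual router $W^{(n)}$. Define
$$
\begin{aligned}
m_0&=0,& m_{n+1}&=m_n+\alpha_n(\sigma_n-m_n),\\
\beta_0&=\Delta/\tau,&\beta_{n+1}&=\beta_n+\alpha_n\big(\tfrac12(1-\rho_n)\sigma_n-m_n-\beta_n\big),\\
\rho_0'&=0,&\rho'_{n+1}&=\rho'_n+\alpha_n(1-\rho_n-\rho_n').
\end{aligned}
$$
Then $|m_n|\le1$ and $\rho_n'\ge0$.

We also have $\frac14\le\rho_n+\rho_n'\le1$. This sum starts at $1$, and each step replaces it by a convex combination of itself and $1-\rho_n$. If $\rho_n\ge\frac12$, its next value is at least $\rho_{n+1}\ge\frac14$. Otherwise it is being averaged with a number above $\frac12$.

We claim that, for every $n$, the router $W^{(n)}$ lies in $\mathcal C$ and
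$$Z^{(n)}=(1-\rho_n)W^*-\tfrac\tau2\,m_n\,b\,\xi_0^\top+O(\tau^3),\tag{17}$$
$$\Pi W^{(n)}=\Pi(\rho_nW^\circ+\rho_n'W^*)+O(\tau),\qquad\tau^{-1}b^\top W^{(n)}\xi_0=\beta_n+O(\tau).\tag{18}$$

Suppose that $W^{(k)}\in\mathcal C$ for all $k<n$, so that (15) holds at these times. Lemma 4.2, with (5) and (16), gives (17) through time $n$. Substitute (17) in (15) and use (13). At each time $k<n$,
$$\Pi F=(1-\rho_k)\Pi W^*+O(\tau),\qquad \tau^{-1}b^\top F\xi_0=\tfrac12(1-\rho_k)\sigma_k-m_k+O(\tau).\tag{19}$$
Lemma 4.2 then gives (18) at time $n$, with constants independent of $n$.

The matrices $xW^\circ+x'W^*$ with $x,x'\ge0$ and $\frac14\le x+x'\le1$ form a compact subset of the open cone $\mathcal C$. For small $\tau$, estimate (18) therefore puts $W^{(n)}$ in $\mathcal C$. The claim follows by induction.

**Oscillation.** By (18), for small $\tau$ we have $\sigma_n=\operatorname{sign}\beta_n$ whenever $|\beta_n|>0.01$. Let $n_0$ be the first time at which $\rho_n\le0.02$. Then $\rho_{n_0}\ge0.01$, so for small $\tau$,
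$$\beta_{n_0}\ge\rho_{n_0}\Delta/\tau-\tfrac32>1 .$$
From time $n_0$ on, Lemma 6.1 below applies with $\epsilon_n=-\rho_n\sigma_n/2$. It shows that $m_n$ does not converge, with oscillation at least $0.8$. By (17), the experts do not converge.

**The cost.** Since $\langle W^*,b\xi_0^\top\rangle=0$, the norm of $U(W)$ is the same for both values of $\sigma$. By (15) and (17), for large $n$,
$$\tfrac12\big\|Z^{(n)}-U(W^{(n)})\big\|^2=\tfrac{\tau^2}4(1-\sigma_nm_n)^2+O(\tau^3).$$
By Lemma 6.1, $(1-\sigma_nm_n)^2$ is infinitely often at most $0.36$ and infinitely often at least $1.96$. Item 4 of Lemma 3.1 gives
$$\limsup_nf(\theta^{(n)})-\liminf_nf(\theta^{(n)})\ \ge\ \lambda\,\varepsilon^{-2}\,\tau^2\big(0.4-O(\tau)\big).$$
This is at least $1$ when $\tau$, and then $\varepsilon$, is small enough.

**The gradient.** By (15), (17) and (19), at every time $n$,
$$\tau^{-1}\,b^\top\big[(W-F)+(Z-U)\big]\xi_0=\tau^{-1}b^\top W^{(n)}\xi_0+\tfrac12(1+\rho_n)\sigma_n+O(\tau).$$
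The first term on the right is zero or has sign $\sigma_n$. So the right side has absolute value at least $\frac12-O(\tau)$. Hence $\|\vartheta^{(n)}-T(\vartheta^{(n)})\|\ge\tau/5$ for small $\tau$. Item 3 of Lemma 3.1 gives
$$\|h(\theta^{(n)})\|\ge\lambda\,(\tau/5-\tau^3)>0 .$$
The iterates stay in $\mathcal B$, so they are bounded. ∎

### 6.3 The oscillator

The last lemma places no restriction on the sign near a tie. This is why the argument needs no control of the routing while the probe crosses a cell boundary.

**Lemma 6.1.** *Let $0<\alpha_n\le0.01$ with $\sum\alpha_n=\infty$. Suppose that*
$$m_{n+1}=m_n+\alpha_n(\sigma_n-m_n),\qquad\beta_{n+1}=\beta_n+\alpha_n\big(\tfrac12\sigma_n-m_n-\beta_n+\epsilon_n\big),$$
*where $|\epsilon_n|\le0.01$, and where $\sigma_n\in\{-1,1\}$ equals $\operatorname{sign}\beta_n$ whenever $|\beta_n|>0.01$. Suppose that initially $|m|\le1$ and $\beta>0.01$. Then each of the sequences $m_n$ and $\sigma_nm_n$ is infinitely often above $0.4$ and infinitely often below $-0.4$.*

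*Proof.* Throughout, $|m_n|\le1$. Start from any time at which $\beta>0.01$. This inequality cannot persist forever, since then $m_n\to1$ and $\limsup\beta_n\le-0.49$. So there is a time $k$, no earlier than the start, with $\beta_k>0.01\ge\beta_{k+1}$.

Here $\sigma_k=1$. From $\beta_{k+1}\ge0.99\,\beta_k-0.0051$ we get $\beta_k<0.02$. Since $\beta$ decreases at this step,
$$m_k>\tfrac12-\beta_k-0.01>0.47.$$

Put $\nu_j=m_j-2\beta_j$, so that $\nu_k>0.43$. The sign $\sigma_j$ cancels from its increments:
$$\nu_{j+1}-\nu_j=\alpha_j\,(\nu_j+4\beta_j-2\epsilon_j).$$
If $\beta_j\ge-0.01$ for all $j\ge k$, each increment would be at least $\alpha_j(\nu_j-0.06)$, so $\nu_j\to\infty$. But we would also have $\nu_j\le1.02$. Hence $\beta_j<-0.01$ at some later time.

The hypotheses on the recursion are unchanged when all signs are reversed, so the argument repeats. There are therefore infinitely many times with $\sigma=1$ and $m>0.47$, and infinitely many with $\sigma=-1$ and $m<-0.47$.

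After a time of the first kind, $m$ does not decrease before the next time at which $\sigma=-1$. At that time, $\sigma m<-0.47$. ∎
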